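# When Is Propensity Score Calibration Harmless? A Sharp Sample-Splitting Threshold for Double Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic calibration typically adds an error of order $N^{-1/3}$ to a propensity score, even to an exact one. Existing product-rate guarantees for calibrated double machine learning (DML) therefore need an outcome regression that converges faster than $N^{-1/6}$, which uncalibrated DML does not. We ask when this cost is real. The answer depends on the number $s_N$ of observations used both for calibration and for training the outcome regression. If the outcome error is $\delta_N$, the worst-case cost has exact order $\delta_N\sqrt{s_N}\,N^{-5/6}$. This holds for black-box learners, under a shape condition on the distribution of the true propensity score. Hence calibration preserves rate double robustness if and only if $s_N=O(N^{2/3})$. Of the four calibrated algorithms of Klaassen, Rabenseifner, Kueck and Bach (2025), only fold-wise calibration does so. No other monotone rank-based calibrator repairs the remaining three.

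## 1 Introduction

### 1.1 Motivation

Consider $N$ independent copies of $W=(Y,D,X)$, with outcome $Y$, treatment $D\in\{0,1\}$ and covariates $X$. Write
$$Y=g_0(D,X)+U,\quad \mathbb E[U\mid D,X]=0,\qquad D=m_0(X)+V,\quad \mathbb E[V\mid X]=0 .$$
Under unconfoundedness, $\theta_0=\mathbb E[g_0(1,X)-g_0(0,X)]$ is the average treatment effect. DML estimates it efficiently if the two learners are consistent and
$$\|\hat m-m_0\|_{P,2}\,\|\hat g-g_0\|_{P,2}=o_P(N^{-1/2}) \tag{1}$$
(Chernozhukov et al., 2018). This property is called rate double robustness. With a correct parametric propensity model, it lets $\hat g$ converge arbitrarily slowly.

Klaassen et al. (2025) add a calibration step and compare four ways of splitting the sample for it, their Algorithms 2–5. From simulations they conclude that, with a suitable split, calibrating an already good propensity score does no damage. Their theory, however, gives all four algorithms the same guarantee. It requires (1) for the *calibrated* score, and at the isotonic rate this forces $\|\hat g-g_0\|_{P,2}=o_P(N^{-1/6})$.

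This leaves a natural question: **for which splitting schemes does (1), imposed on the original learners, still suffice after calibration?**

### 1.2 Related Literature

The same rate requirement appears in the closest earlier work. Ballinari and Bearth (2025, Assumption 2(iv)) multiply the outcome rate by the rate of the calibrator. Van der Laan et al. (2024a, Theorem 3) calibrate on the full sample and assume the $o_P(N^{-1/6})$ rate explicitly, as their Condition D2(b). They also observe that the score need only be accurate up to a monotone transformation, and we keep this feature. Van der Laan et al. (2024b) allow one nuisance estimator to be arbitrarily slow, but they calibrate both and assume a partial orthogonality condition. We use no such condition.

Fitting nuisance functions on separate samples lets their biases take the place of their total errors. This is the principle of double cross-fitting (Newey and Robins, 2018; McClean et al., 2024). Here the two learners may share all of their training data, and we determine exactly how much the calibrator may share.

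Dai et al. (2020) bound the bias of isotonic regression for a smooth, strictly increasing mean vector. True propensities sorted by a black-box score need be neither smooth nor increasing. We close this gap with a weighted contraction inequality; for contraction in norms, see Yang and Barber (2019). Our lower bounds correlate an estimator with likelihood scores, an idea from tracing attacks in data privacy (Dwork et al., 2015; Cai et al., 2023).

**Plan of the Paper.** Section 2 studies the isotonic calibrator of an arbitrary score. Section 3 gives the matching upper and lower bounds for DML, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Propensity Score Calibration

We write $\|\cdot\|_q$ and $\langle\cdot,\cdot\rangle$ for norms and the inner product under the law of $X$, and $|\cdot|_q$ for unnormalized vector norms. Constants $c,C>0$ do not depend on the sample size.

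### 2.1 Isotonic Regression

Fix a score $\hat m$. Order covariate values by $\hat m$, breaking ties with independent uniform variables that we regard as part of $X$. Let $\operatorname{iso}(y)$ be the Euclidean projection of $y\in\mathbb R^n$ onto the nondecreasing vectors.

**Definition 1.** Sort an i.i.d. calibration sample $(X_i,D_i)_{i=1}^n$ in this order. The calibrated score is $\tilde m(x)=\operatorname{iso}(D)_j$, where $X_j$ is the last sample point at or below $x$, and $j=1$ if there is none.

For $v\in\mathbb R^n$, let $\mathsf Mv(i)$ be the largest average of $|v_j|$ over an interval of indices containing $i$. The Hardy–Littlewood maximal inequality gives $|\mathsf Mv|_2^2\le 8|v|_2^2$.

**Lemma 1 (Weighted contraction).** For all $y,y',v\in\mathbb R^n$,
$$\sum_j|v_j|\,|\operatorname{iso}(y)_j-\operatorname{iso}(y')_j|\le\sum_i \mathsf Mv(i)\,|y_i-y_i'| .$$

### 2.2 Rates for $\tilde m$ and Its Mean

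Fix $\kappa\in(0,1/8]$.

**Assumption 1.** (i) $2\kappa\le m_0(X)\le1-2\kappa$. (ii) The support of $m_0(X)$ is an interval, and $m_0(X)$ has a bounded density. After finitely many points are removed from the support, the density is positive and monotone on each remaining piece.

Part (ii) concerns only the law of the true score. Its density may jump, and may tend to zero at the ends of the support. We do not assume that $\mathbb E[D\mid\hat m(X)]$ is monotone in the score.

In the next two lemmas, Assumption 1 holds and $\|f\circ\hat m-m_0\|_2\le r$ for some nondecreasing $f:\mathbb R\to[0,1]$. We write $\tilde m^{-i}$ for the fit without observation $i$.

**Lemma 2 (Risk and stability).**

(i) $\mathbb E\|\tilde m-m_0\|_2^2\le C(r^2+n^{-2/3})$.

(ii) If a possibly random function $e$ satisfies $\|e\|_4\le a$ for a constant $a$, then
$$\mathbb E\sum_{i=1}^n\big\langle|\tilde m-\tilde m^{-i}|,|e|\big\rangle^2\le Ca^2/n .$$

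Let $Q$ be the quantile function of $m_0(X)$. By Assumption 1, $Q$ is absolutely continuous, $Q'\ge c$, and $Q$ is convex or concave on each of finitely many intervals. Put
$$\rho(\delta)=\inf_{L\ge0}\Big\{L\delta+\int_0^1(Q'-L)_+\Big\}.$$
Then $\rho\le1$, and $\rho(\delta)\to0$ as $\delta\to0$.

**Lemma 3 (Bias).** For every fixed $e$ with $\|e\|_2\le\delta$ and $\|e\|_\infty\le C$,
$$|\langle\mathbb E\tilde m-m_0,e\rangle|\le C\big\{\delta r+n^{-1/2}(\delta+\rho(\delta))+n^{-5/9}\log^Cn\big\}.$$

The bound has no term $\delta n^{-1/3}$. The cube-root error is thus noise rather than bias, and it matters only to the extent that the outcome learner can see it.

## 3 Calibration for Double Machine Learning

### 3.1 Splitting Schemes and an Upper Bound

A *splitting scheme* partitions $\{1,\dots,N\}$ into a fixed number of evaluation sets $I_k$. To each it assigns an outcome training set $G_k$, a propensity training set $T_k$ and a calibration set $J_k$, such that
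$$I_k\cap(G_k\cup T_k)=\emptyset,\qquad J_k\cap T_k=\emptyset,\qquad |I_k|,|J_k|\ge cN .$$
The sets do not depend on the data, and we condition on them. The number of *shared observations* is
$$s_N=\max_k|G_k\cap J_k| .$$
The uncentered doubly robust score is
$$\varphi(W;g,m)=g(1,X)-g(0,X)+\frac{D(Y-g(1,X))}{m(X)}-\frac{(1-D)(Y-g(0,X))}{1-m(X)} .$$

> **Algorithm A (calibrated DML).**
> 1. For each $k$, fit $\hat g_k$ on $G_k$ and $\hat m_k$ on $T_k$.
> 2. Calibrate $\hat m_k$ on $J_k$ to get $\tilde m_k$. Clip it to $[\kappa,1-\kappa]$ to get $\check m_k$.
> 3. Return $\tilde\theta=N^{-1}\sum_k\sum_{i\in I_k}\varphi(W_i;\hat g_k,\check m_k)$.

The benchmark is the efficient oracle $\bar\theta=N^{-1}\sum_i\varphi(W_i;g_0,m_0)$.

**Assumption 2.** $\mathbb EY^2<\infty$ and $\mathbb E[U^2\mid X]\le C$. There are bounded sequences $\delta_N,r_N$ such that, with probability tending to one, for every $k$:

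(i) $\|\hat g_k(d,\cdot)-g_0(d,\cdot)\|_2\le\delta_N$ and $\|\hat g_k(d,\cdot)-g_0(d,\cdot)\|_\infty\le C$ for $d=0,1$;

(ii) $\|f\circ\hat m_k-m_0\|_2\le r_N$ for some nondecreasing $f:\mathbb R\to[0,1]$.

Below, $R_N$ denotes any remainder that is $O_P(N^{-1/2})$, and is $o_P(N^{-1/2})$ if $\delta_N+r_N\to0$.

**Theorem 1.** Under Assumptions 1 and 2, every splitting scheme satisfies
$$\tilde\theta-\bar\theta=O_P\big(\delta_Nr_N+\delta_N\sqrt{s_N}\,N^{-5/6}\big)+R_N .$$
In particular, if $s_N=O(N^{2/3})$, $\delta_N+r_N\to0$ and $\delta_Nr_N=o(N^{-1/2})$, then
$$\sqrt N(\tilde\theta-\theta_0)\rightsquigarrow\mathcal N\big(0,\operatorname{Var}\varphi(W;g_0,m_0)\big).$$

**Remark 1.** If $I_k\subseteq J_k$ for all $k$, omitting the clipping (with $0/0=0$) changes $\tilde\theta$ by $o_P(N^{-1/2})$. Theorems 1 and 2 then also hold for the unclipped estimator.

### 3.2 Lower Bounds and the Threshold

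Let $P^*$ be the law under which $X$ is uniform on $[0,1]$, $m_0(x)=1/4+x/2$, and $Y$ is a fair random sign independent of $(D,X)$. Then $g_0=0$ and $\theta_0=0$.

**Theorem 2.** Let $P=P^*$ and $\hat m_k=m_0$, so that $r_N=0$. Take any scheme with $s_N/N^{2/3}\to\infty$ and any $\delta_N\in(0,1]$. There are outcome learners with $\|\hat g_k-g_0\|_\infty\le\delta_N$ such that, with probability tending to one,
$$\tilde\theta-\bar\theta\ge c\,\delta_N\sqrt{s_N}\,N^{-5/6}+R_N .$$

With the same inputs, uncalibrated DML is within $O_P(\delta_NN^{-1/2})$ of $\bar\theta$. The loss is therefore caused by calibration.

For $\delta_N\to0$, call a scheme *harmless at rate $\delta_N$* if $\tilde\theta-\bar\theta=o_P(N^{-1/2})$ whenever Assumptions 1 and 2 hold with $r_N\to0$ and $\delta_Nr_N=o(N^{-1/2})$.

**Corollary 1.** A scheme is harmless at rate $\delta_N$ if and only if $\delta_N^2s_N=o(N^{2/3})$. It is harmless at every rate if and only if $s_N=O(N^{2/3})$.

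For the algorithms of Klaassen et al. (2025), with splits in fixed proportions, this gives:

| Algorithm | Calibration set | $s_N$ | Needed beyond (1) |
|---|---|---|---|
| 2 (nested) | part of the training folds | $\asymp N$ | $\delta_N=o(N^{-1/6})$ |
| 3 (fold-wise) | the evaluation fold | $0$ | nothing |
| 4 (single split) | a half drawn independently of the folds | $\asymp N$ | $\delta_N=o(N^{-1/6})$ |
| 5 (full sample) | all observations | $\asymp N$ | $\delta_N=o(N^{-1/6})$ |

Algorithm 5 is a scheme in our sense when the score is fixed in advance ($T_k=\emptyset$), which is all that Theorem 2 needs. For learned scores, sufficiency is Theorem 3 of van der Laan et al. (2024a), under their conditions. Our lower bound shows that the $N^{-1/6}$ requirement for their estimator is not an artifact of the proof. The scheme of Ballinari and Bearth (2025) calibrates within the held-out fold, so it has $s_N=0$.

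**Remark 2.** Suppose the propensity model is correct and parametric, while the outcome learner is inconsistent ($r_N\asymp N^{-1/2}$, $\delta_N\asymp1$). Algorithm 3 remains $\sqrt N$-consistent. Algorithms 2, 4 and 5 can have errors of order $N^{-1/3}$, in which case intervals of length $O_P(N^{-1/2})$ around them have coverage tending to zero.

One might hope to rescue these three algorithms by changing the calibrator. Call a calibration rule *monotone and rank-based* if:

- it treats the pairs $(\hat m(X_i),D_i)$ symmetrically;
- it returns a nondecreasing function of the score;
- the calibrated score is unchanged by strictly increasing transformations of $\hat m$.

Isotonic regression and inductive Venn–Abers calibration are examples.

**Theorem 3.** Use any monotone rank-based rule in Algorithm A. Let $s_N\ge cN$ and $0<\beta<1/10$. There are laws $P_N$ and outcome learners with $\|\hat g_k-g_0\|_\infty\le N^{-\beta}$ such that, with $\hat m_k=m_0$,
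$$\sqrt N\,|\tilde\theta-\theta_0|\to\infty\quad\text{in probability.}$$
Each $P_N$ differs from $P^*$ only in $m_0$, which is convex, takes values in $[1/4,3/4]$, and has slope between $c$ and $C$.

The bounds in the proof of Theorem 1 are uniform over such laws. Fold-wise isotonic calibration is therefore efficient along the same sequence, for every outcome learner with this rate.

## 4 Discussion

A calibrator may reuse the evaluation sample at no first-order cost, because monotone functions form a small class. What must be limited is its reuse of the outcome training sample. Nested calibration avoids the first kind of reuse and incurs the second. Fold-wise calibration does the opposite and keeps the DML guarantee.

The results have three limitations.

- The learners in Theorems 2 and 3 are adversarial and use knowledge of the design. They show what rate conditions can guarantee, not that standard learners fail under full-sample calibration.
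- Ties in the score are broken at random. We make no claim about pooling tied scores.
- Assumption 1 excludes atoms and arbitrarily oscillating densities. Some regularity is to be expected, since the bias of isotonic regression can be as large as its error, up to logarithms (Dai et al., 2020, Theorem 2).

## References

Ballinari, D. and Bearth, N. (2025). Improving the finite sample estimation of average treatment effects using double/debiased machine learning with propensity score calibration. arXiv:2409.04874.

Cai, T. T., Wang, Y. and Zhang, L. (2023). Score attack: a lower bound technique for optimal differentially private learning. Preprint.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Dai, R., Song, H., Barber, R. F. and Raskutti, G. (2020). The bias of isotonic regression. *Electronic Journal of Statistics* 14.

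Dwork, C., Smith, A., Steinke, T., Ullman, J. and Vadhan, S. (2015). Robust traceability from trace amounts. *FOCS*.

Klaassen, S., Rabenseifner, J., Kueck, J. and Bach, P. (2025). Calibration strategies for robust causal estimation. arXiv:2503.17290.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Annals of Statistics* 28.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. Preprint.

Sakhanenko, A. I. (1985). Estimates in an invariance principle. *Trudy Instituta Matematiki (Novosibirsk)* 5.

van der Laan, L., Lin, Z., Carone, M. and Luedtke, A. (2024a). Stabilized inverse probability weighting via isotonic calibration. arXiv:2411.06342.

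van der Laan, L., Luedtke, A. and Carone, M. (2024b). Doubly robust inference via calibration. arXiv:2411.02771.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vovk, V. and Petej, I. (2014). Venn–Abers predictors. *UAI*.

Yang, F. and Barber, R. F. (2019). Contraction and uniform convergence of isotonic regression. *Electronic Journal of Statistics* 13.

Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Annals of Statistics* 30, 528–555.

# Supplementary Material

## S1 Standard Facts

Write $\bar y_{a:b}$ for the average of $y_a,\dots,y_b$.

**(F1)** The map $\operatorname{iso}$ is a contraction in $|\cdot|_2$, and $\operatorname{iso}(y)_i=\max_{a\le i}\min_{b\ge i}\bar y_{a:b}$. Its level sets, called *blocks*, are intervals on which it equals the average of $y$. Its partial sums form the greatest convex minorant of the partial sums of $y$.

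**(F2)** (Zhang, 2002, Section 2.) Let $f\in[0,1]^n$ be nondecreasing, and let the $\xi_i$ be independent and centered with variances at most one. Then $\mathbb E|\operatorname{iso}(f+\xi)-f|_2^2\le Cn^{1/3}$.

**(F3)** (Sakhanenko, 1985.) For $t>2$, independent centered variables $V_j$ can be coupled with independent centered Gaussians $\xi_j$ of the same variances so that
$$\mathbb E\max_k\Big|\sum_{j\le k}(V_j-\xi_j)\Big|^t\le C_t\sum_j\mathbb E|V_j|^t .$$

**(F4)** (Efron–Stein.) If $F$ is a function of independent variables and $F_i$ does not depend on the $i$th, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$.

**(F5)** If $F$ is a symmetric function of $n$ i.i.d. variables and $|S|=s$, then $\operatorname{Var}\mathbb E[F\mid W_S]\le(s/n)\operatorname{Var}F$. Indeed, conditioning retains the fraction $\binom sj/\binom nj\le s/n$ of the variance at level $j\ge1$ of the Hoeffding decomposition.

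## S2 Proofs for Section 2

Observations are indexed by rank, and $p_i=m_0(X_i)$. Given the covariates, the $D_i$ are independent Bernoulli$(p_i)$ variables.

**Proof of Lemma 1.** The vectors with a given block partition form a convex set, on which $\operatorname{iso}$ is block averaging. Vary only the coordinate $y_i=t$. Then $\operatorname{iso}(y)$ is continuous in $t$, and for all but finitely many $t$,
$$\frac{d}{dt}\operatorname{iso}(y)=\frac{\mathbf 1_{B_t}}{|B_t|},\tag{S1}$$
where $B_t$ is the block containing $i$. The inner product of this derivative with $(|v_j|)_j$ is at most $\mathsf Mv(i)$. Integrate, changing one coordinate at a time. ∎

**Proof of Lemma 2.** Let $\tilde m^{i,t}$ be the fit with $D_i$ replaced by $t$. For $t=\tilde m^{-i}(X_i)$ it equals $\tilde m^{-i}$, which is optimal on the other points and has zero loss at $X_i$. The fit is nondecreasing in $t$, so
$$\tilde m^{i,0}\le\tilde m\le\tilde m^{i,1},\qquad \tilde m^{i,0}\le\tilde m^{-i}\le\tilde m^{i,1}.\tag{S2}$$
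The two outer fits are those of Vovk and Petej (2014). Given the covariates and the other treatments, $D_i=d$ has probability at least $2\kappa$. Hence, for $d\in\{0,1\}$ and all $i,j$,
$$\mathbb E(\tilde m^{i,d}(X_j)-p_j)^2\le C\,\mathbb E(\tilde m(X_j)-p_j)^2.\tag{S3}$$
Put $f_i=f(\hat m(X_i))$, a nondecreasing vector. Contraction gives $|\operatorname{iso}(D)-p|_2\le|\operatorname{iso}(f+V)-f|_2+2|p-f|_2$. By (F2),
$$\mathbb E|\operatorname{iso}(D)-p|_2^2\le C(nr^2+n^{1/3}).\tag{S4}$$
By exchangeability, the risk at sample size $n-1$ is $n^{-1}\mathbb E\sum_i(\tilde m^{-i}(X_i)-p_i)^2$. So (S2)–(S4) prove (i).

For (ii), let $A_j$ be the set of $x$ assigned to index $j$ in Definition 1, and let $\omega_j=P(A_j)$. Each $\omega_j$ is a uniform spacing, except that $\omega_1$ is a sum of two. Thus $\mathbb E\sum_j\omega_j^3\le Cn^{-2}$. Apply Lemma 1 with $v_j=\int_{A_j}|e|\,dP$, and then Hölder's inequality:
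$$\sum_i\langle|\tilde m-\tilde m^{-i}|,|e|\rangle^2\le8\sum_jv_j^2\le8\sum_j\omega_j^{3/2}\Big(\int_{A_j}e^4\,dP\Big)^{1/2}\le8a^2\Big(\sum_j\omega_j^3\Big)^{1/2}.$$
Take expectations. ∎

For $p\in[0,1]^n$, let $\mu(p)=\mathbb E\operatorname{iso}(D)$ with independent $D_i\sim\text{Bernoulli}(p_i)$. The next lemma adapts the coupling and reflection argument of Dai et al. (2020). It replaces their smoothness condition by the observation that convexity fixes the sign of the bias.

**Lemma S1.** Under Assumption 1, the vector $q_j=Q(j/(n+1))$ satisfies $|\mu(q)-q|_1\le Cn^{4/9}\log^Cn$.

**Proof.** Write $\preceq$ for inequality up to a factor $C\log^Cn$. Let $\sigma_j^2=q_j(1-q_j)$ and $\xi_j=\sigma_jZ_j$, with independent standard normal $Z_j$. Put
$$y=q+\xi,\qquad \hat q=\operatorname{iso}(y),\qquad b=\mathbb E\hat q-q .$$
Extend $q$ by constants beyond $\{1,\dots,n\}$, so that $\sum_{i=1}^n(q_{i+\ell}-q_{i-\ell})\le2\ell$.

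Let $\Omega$ be the event that $|\sum_{j\in B}\xi_j|\le\sqrt{|B|}\log n$ for all intervals $B$. Its complement has probability smaller than any power of $n$. By Cauchy–Schwarz, the complement is negligible in all expectations below.

*Step 1: blocks and partial sums.* In a block $B$ with $|B|\ge2$, let $j=\lfloor|B|/2\rfloor$. The first $j$ entries of $y$ have an average at least that of the last $j$. Since $Q'\ge c$, on $\Omega$ this forces $cj/n\le2j^{-1/2}\log n$. So all blocks have length at most $w=\lceil C(n\log n)^{2/3}\rceil$.

Let $\Gamma_k=\sum_{j\le k}(y_j-\hat q_j)\ge0$. If $k$ lies in the block $[a,a']$, monotonicity of $q$ gives, on $\Omega$,
$$\Gamma_k\le\sum_{j=a}^k(\xi_j-\bar\xi_{a:a'})\le2\sqrt w\log n\preceq n^{1/3}.$$
Consequently $|\sum_{j\in B}b_j|\preceq n^{1/3}$ for every fixed interval $B$.

*Step 2: the sign of the bias.* Suppose that $[i-w,i+w]\subseteq[1,n]$ lies in one convex piece of $q$. For $z=(z_{-w},\dots,z_w)$, let $F(z)=\operatorname{iso}(z)_0$ and $z^*_j=-z_{-j}$. Then $F$ is nondecreasing, commutes with adding constants, and satisfies $F(z^*)=-F(z)$. On $\Omega$ the window contains the block of $i$, so $\hat q_i=F((y_{i+j})_j)$.

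Set $u_j=q_{i+j}-q_i$ and $\zeta_j=\sigma_iZ_{i+j}$. Convexity gives $u\ge u^*$, and $\zeta^*$ has the law of $\zeta$. Therefore
$$\mathbb EF(u+\zeta)\ge\mathbb EF(u^*+\zeta^*)=-\mathbb EF(u+\zeta),$$
so $\mathbb EF(u+\zeta)\ge0$.

By (F1), replacing $\zeta_j$ by $\xi_{i+j}$ changes $F$ by at most the largest absolute average of $(\sigma_{i+j}-\sigma_i)Z_{i+j}$ over intervals containing $0$. If such an interval reaches distance $\ell\ge1$ from $0$, its average has standard deviation at most $C(q_{i+\ell}-q_{i-\ell})/\sqrt\ell$. The Gaussian maximal inequality thus gives $b_i\ge-\gamma_i$, where $\gamma_i\ge0$ and
$$\gamma_i\preceq\sum_{\ell\le2w,\ \ell\text{ dyadic}}\frac{q_{i+\ell}-q_{i-\ell}}{\sqrt\ell},\qquad\sum_i\gamma_i\preceq\sqrt w\preceq n^{1/3}.$$
These indices form one interval for each convex piece. On that interval, Step 1 gives
$$\sum|b_i|\le\Big|\sum b_i\Big|+2\sum\gamma_i\preceq n^{1/3}.$$
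Concave pieces are treated in the same way, with signs reversed.

*Step 3: the remaining $O(w)$ indices.* Let $\ell=\lceil n^{4/9}\rceil$. On $\Omega$, (F1) gives
$$|\hat q_i-q_i|\le q_{i+\ell}-q_{i-\ell}+\ell^{-1/2}\log n\qquad(\ell<i\le n-\ell),$$
and $|\hat q_i-q_i|\le1+\log n$ for all $i$. These indices therefore contribute $\preceq\ell+w/\sqrt\ell\preceq n^{4/9}$. Hence $|b|_1\preceq n^{4/9}$.

*Step 4: Bernoulli noise.* Let $\nu$ be the number of blocks of $\hat q$. As in Meyer and Woodroofe (2000), Stein's identity and (S1) give $c\,\mathbb E\nu\le\mathbb E[\xi^\top(\hat q-q)]$. Since $(y-\hat q)^\top\hat q=0$, summation by parts gives
$$\xi^\top(\hat q-q)=|\hat q-q|_2^2+\sum_{k<n}\Gamma_k(q_{k+1}-q_k).$$
By (F2) and Step 1, $\mathbb E\nu\preceq n^{1/3}$.

Use (F3) to couple $D_j\sim\text{Bernoulli}(q_j)$ with $y$ so that $\eta=\max_k|\sum_{j\le k}(D_j-y_j)|$ satisfies $\mathbb E\eta^{20}\le Cn$. The two convex minorants differ by at most $\eta$. On a block of $\hat q$, the minorant for $y$ is linear. There the difference is convex, so its total variation is at most $4\eta$. Thus
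$$\mathbb E|\operatorname{iso}(D)-\hat q|_1\le4\,\mathbb E[\eta\nu]\le4n^{1/9}\mathbb E\nu+4n^{1-19/9}\mathbb E\eta^{20}\preceq n^{4/9}.\qquad∎$$

**Proof of Lemma 3.** Put $v_i=e(X_i)$. At sample size $n-1$, the quantity to bound is $n^{-1}\mathbb E\sum_iv_i(\tilde m^{-i}(X_i)-p_i)$.

We first replace $\tilde m^{-i}$ by $\tilde m$. By (S2), and by averaging over $D_i$,
$$\mathbb E\sum_i|v_i|\,|(\tilde m-\tilde m^{-i})(X_i)|\le\mathbb E\sum_i|v_i|(\tilde m^{i,1}-\tilde m^{i,0})(X_i)=\mathbb E\sum_i\frac{|v_i|V_i}{p_i(1-p_i)}\tilde m(X_i).$$
A nondecreasing vector in $[0,1]^n$ is a convex combination of indicators of final segments, including the empty one. Doob's inequality therefore bounds the right side by $C\,\mathbb E|v|_2\le C\delta\sqrt n$.

It remains to bound $\mathbb E[v^\top(\mu(p)-p)]$. Couple Bernoulli vectors with means $p$ and $q$ through common uniform variables. Lemma 1 then gives
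$$|v^\top(\mu(p)-p)|\le2\sum_i\mathsf Mv(i)|p_i-q_i|+C|\mu(q)-q|_1 .\tag{S5}$$
Here $\mathbb E|\mathsf Mv|_2^2\le8n\delta^2$ and $\mathsf Mv\le C$.

Let $p^\uparrow$ be the increasing rearrangement of $p$. Sorting does not increase the distance to the nondecreasing vector $f$. So $|p-p^\uparrow|_2\le2|p-f|_2$, and $p-p^\uparrow$ contributes at most $Cn\delta r$ to the mean of (S5).

Finally, $p_i^\uparrow=Q(u_{(i)})$ for uniform order statistics $u_{(i)}$. Write $Q=Q_1+Q_2$ with $Q_1'=\min(Q',L)$, and put $t_i=i/(n+1)$. Then
$$\mathbb E\sum_i\big(Q_1(u_{(i)})-Q_1(t_i)\big)^2\le L^2,$$
$$\mathbb E\sum_i|Q_2(u_{(i)})-Q_2(t_i)|=\int_0^1 Q_2'(t)\,\mathbb E\big|\#\{u_{(i)}\le t\}-\#\{t_i\le t\}\big|\,dt\le C\sqrt n\int_0^1 Q_2' .$$
Optimizing over $L$, the difference $p^\uparrow-q$ contributes at most $C\sqrt n\,\rho(\delta)$. Apply Lemma S1 and divide by $n$. ∎

## S3 Proofs for Section 3

Put $\lambda_N=\sqrt{s_N}\,N^{-5/6}$. When one fold is considered, we drop $k$ and write $n=|J|$, $S=G\cap J$ and $s=|S|$.

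**Proof of Theorem 1.** Replace each learner by its target on the event that it violates Assumption 2. This event depends only on the learner's training data and has vanishing probability. So we may assume that the bounds hold surely.

*Step 1: the empirical process.* Let $e_d=\hat g(d,\cdot)-g_0(d,\cdot)$. Condition on $G\cup T$ and consider
$$\Delta_m=\varphi(\cdot\,;\hat g,m)-\varphi(\cdot\,;g_0,m_0),$$
where $m$ is nondecreasing in the score order with values in $[\kappa,1-\kappa]$. We have
$$|\Delta_m|\le C(1+|U|),\quad|\Delta_m-\Delta_{m'}|\le C(1+|U|)|m-m'|,\quad\|\Delta_m\|_{P,2}\le C(\delta_N+\|m-m_0\|_2).$$
Bounded monotone functions have bracketing entropy at most $C/t$ at radius $t$. Since $\mathbb E[U^2\mid X]\le C$, so does this class.

The bracketing maximal inequality (van der Vaart, 1998, Lemma 19.34) now applies on $I$. For fixed $t>0$, it bounds the expected supremum of the empirical process over $\{\|\Delta_m\|_{P,2}<t\}$ by $C(t+\sqrt t)+o(1)$. Together with Lemma 2(i), this gives
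$$\tilde\theta-\bar\theta=\sum_k\frac{|I_k|}NB_k+R_N,\qquad B=\Big\langle\check m-m_0,\ \frac{e_1}{\check m}+\frac{e_0}{1-\check m}\Big\rangle.\tag{S6}$$
With remainder $O_P(N^{-1/2})$, (S6) holds for every monotone calibrator.

*Step 2: linearization.* Put $e=e_1/m_0+e_0/(1-m_0)$. Clipping acts only where $|\tilde m-m_0|\ge\kappa$, so $|\check m-\tilde m|\le C(\tilde m-m_0)^2$. Hence
$$|B-\langle\tilde m-m_0,e\rangle|\le C\min\{\|\tilde m-m_0\|_2^2,\ \delta_N\|\tilde m-m_0\|_2\}=O_P(N^{-2/3}+\delta_Nr_N).$$
For the last bound, use the first entry of the minimum if $r_N\le N^{-1/3}$ and the second otherwise.

*Step 3: separating the shared noise.* Condition on the data outside $J$. Then $\hat m$ is fixed and $e$ is a function of $W_S$. Write
$$\tilde m-m_0=(\mathbb E\tilde m-m_0)+\Lambda+(\tilde m-\mathbb E[\tilde m\mid W_S]),\qquad\Lambda=\mathbb E[\tilde m\mid W_S]-\mathbb E\tilde m .$$
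Lemma 3 is uniform in $e$, so the first term contributes $O(\delta_Nr_N)+R_N$.

The contribution of the last term is centered given $W_S$. Apply (F4) conditionally on $W_S$, then Lemma 2(ii) with $\|e\|_4^2\le C\delta_N$. Its second moment is at most $C\delta_N/n$. Therefore
$$\tilde\theta-\bar\theta=\sum_k\frac{|I_k|}N\Psi_k+O_P(\delta_Nr_N)+R_N,\qquad\Psi=\langle\Lambda,e\rangle.\tag{S7}$$
Applying (F5) at each $x$ and using Lemma 2(i),
$$\mathbb E\|\Lambda\|_2^2\le\frac sn\,\mathbb E\|\tilde m-m_0\|_2^2\le C(r_N^2+\lambda_N^2).\tag{S8}$$
Cauchy–Schwarz completes the bound. The normal limit follows from the central limit theorem for $\bar\theta$. ∎

**Proof of Remark 1.** The calibration points with $\tilde m<\kappa$ form an initial segment whose treated share is below $\kappa$. All their propensities are at least $2\kappa$. Hoeffding's inequality and a union bound over lengths show that the segment has length $O_P(1)$. The same holds at the upper end.

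Within each block, the unclipped weights of either treatment arm sum to at most the block length. So clipping changes $\tilde\theta$ by
$$O_P(N^{-1})\max_i(1+|U_i|)=o_P(N^{-1/2}).\qquad∎$$

**Proof of Theorem 2.** Let $h=LN^{-1/3}$ and $k_i(x)=V_i\mathbf 1\{|x-X_i|\le h\}$. Let $\tau$ denote clipping to $[-1,1]$. In each fold define
$$t=(s_Nh)^{-1/2}\sum_{i\in S}k_i,\qquad\hat g(1,\cdot)=\delta_N\,m_0\,\tau(t/A),\qquad\hat g(0,\cdot)=0 .$$
The constants $L,A\ge1$ are chosen below. This learner errs upward where its training data contain an excess of treated units. In (S7), $e=\delta_N\tau(t/A)$.

*Step 1: the calibrator responds locally.* We claim that, for large $L$,
$$\mathcal R:=\sum_{i\in J}\mathbb E\langle\tilde m,k_i\rangle\ge c.\tag{S9}$$
Index $J$ by rank and put $\partial_i=\tilde m^{i,1}-\tilde m^{i,0}\ge0$. Averaging over $D_i$ gives
$$\mathcal R=\sum_i\mathbb E\Big[p_i(1-p_i)\int_{|x-X_i|\le h}\partial_i(x)\,dx\Big].$$

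We first bound the mass of $\partial_i$ from below. Let $z_j=\mathbf 1\{\omega_j<1/(128n)\}$, with the spacings $\omega_j$ from Lemma 2. Then $\mathbb Ez_j\le1/128$. By (S1), $\int\partial_i$ is at least the smallest average of $\omega$ over an interval containing $i$. Hence
$$\int\partial_i\ge\frac{1-\mathsf Mz(i)}{128n}.$$
The expected number of $i$ with $\mathsf Mz(i)>1/2$ is at most $32\,\mathbb E|z|_2^2\le n/4$.

Next we locate the support of $\partial_i$. Let $\ell=\lfloor nh/2\rfloor$. With probability tending to one, all differences $X_{i+\ell}-X_i$ lie in $[h/4,h]$. On this event, suppose that $\ell<i\le n-\ell$ and that $\partial_i$ is not supported within distance $h$ of $X_i$. Then some block in (S1) contains $i+\ell$ or $i-\ell$.

In the first case $\tilde m^{i,0}(X_{i+\ell})\le\tilde m^{i,1}(X_i)$, while $p_{i+\ell}-p_i\ge h/8$. So one of these two fitted values has error at least $h/16$. The second case is symmetric. By (S3), (S4) and Markov's inequality, the expected number of such $i$ is at most $Cn^{1/3}h^{-2}\le Cn/L^2$.

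Fix $L$ large. For large $N$, in expectation at least $n/2$ indices have $\partial_i$ supported within distance $h$ of $X_i$, with mass at least $1/(256n)$. This proves (S9).

*Step 2: the mean of $\Psi$.* Return to the original labels. Since $\mathbb Ek_i=0$ and $\tilde m$ is symmetric in the observations,
$$\mathbb E\langle\Lambda,t\rangle=(s_Nh)^{-1/2}\,\frac sn\,\mathcal R .$$
This is nonnegative in every fold, and at least $c\lambda_N$ in a fold with $s=s_N$.

Since $s_Nh\ge1$, we have $\mathbb Et(x)^4\le C$. Also $|A\tau(t/A)-t|\le t^2/A$. By (S8),
$$|\mathbb E\langle\Lambda,A\tau(t/A)-t\rangle|\le C\lambda_N/A .$$
Fixing $A$ large gives $\sum_k(|I_k|/N)\,\mathbb E\Psi_k\ge c\,\delta_N\lambda_N$.

*Step 3: concentration.* For $i\in S$, let $e^{-i}$ be $e$ computed without $k_i$. Let $\Lambda^{-i}=\mathbb E[\tilde m^{-i}\mid W_S]-\mathbb E\tilde m$. Neither depends on $W_i$, and
$$|\Psi-\langle\Lambda^{-i},e^{-i}\rangle|\le\delta_N\|\Lambda-\Lambda^{-i}\|_1+\frac{\delta_N}{\sqrt{s_Nh}}\int_{|x-X_i|\le h}|\Lambda|\,dx .$$
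By Jensen's inequality, symmetry and Lemma 2(ii) with $e=1$, the expected squares of the first terms sum to at most $C\delta_N^2s/n^2$.

Outside an event of probability $Ch^{-1}\exp(-cs_Nh)$, every interval of length $2h$ contains at most $Cs_Nh$ points of $S$. Then, by Cauchy–Schwarz, the squares of the second terms sum to at most $C\delta_N^2h\|\Lambda\|_2^2$. They always sum to at most $C\delta_N^2$. By (F4) and (S8),
$$\operatorname{Var}\Psi\le C\delta_N^2s_N/N^2=C(\delta_N\lambda_N)^2N^{-1/3}.$$
Chebyshev's inequality and (S7) finish the proof. ∎

**Proof of Corollary 1.** Sufficiency is Theorem 1. Suppose $\delta_N^2s_N\ge cN^{2/3}$ along a subsequence. Since $\delta_N\to0$, we have $s_N/N^{2/3}\to\infty$ along it. Theorem 2 then gives $\sqrt N(\tilde\theta-\bar\theta)\ge c+o_P(1)$ on that subsequence. The second assertion follows from the first. ∎

**Proof of Theorem 3.** Choose a fold with $s\ge cN$, and put $\alpha=s/n$. In all other folds set $\hat g=0$.

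*Step 1: a family of laws.* Split $[0,1]$ into $\nu=\lceil N^{1/5}\rceil$ equal cells. Let $\phi\ne0$ be smooth and compactly supported in $(0,1)$, and put $\phi_j(x)=\phi(\nu x-j+1)$. With $m_*(x)=(1+x+x^2)/4$, define
$$\frac1{m_\xi}=\frac1{m_*}-\nu^{-2}\sum_{j=1}^\nu\xi_j\phi_j,\qquad\xi\in[-1,1]^\nu .$$
If $\phi$ and its first two derivatives are small enough, every $m_\xi$ has the stated shape.

Draw the $\xi_j$ independently from the density $\pi(u)\propto\exp(-1/(1-u^2))$ on $(-1,1)$. With $b=\pi'/\pi$, all moments of $b(\xi_j)$ are finite and $\mathbb E[-\xi_jb(\xi_j)]=1$. The rule is rank-based and $m_\xi$ is strictly increasing. So $\check m$ is a function of the unordered sample $\{(X_i,D_i)\}_{i\in J}$ alone.

*Step 2: the learner.* Let $\ell_{ij}$ be the derivative in $\xi_j$ of the log-likelihood of observation $i$. Given $\xi$, it is centered, bounded by $C\nu^{-2}$, and zero unless $X_i$ lies in cell $j$. Define
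$$z_j=\alpha^{-1}\sum_{i\in S}\ell_{ij}+b(\xi_j).$$
Since $N\nu^{-5}\le1$, every moment of $z_j$ is bounded uniformly in $j$ and $N$.

Let the $\zeta_j$ be independent standard normals. Choose $\gamma>0$ with $\beta+4\gamma/5<1/10$, and set
$$\hat g(1,\cdot)=\frac{N^{-\beta}\nu^{-\gamma}}{m_\xi}\sum_j(z_j+\zeta_j)\phi_j,\qquad\hat g(0,\cdot)=0 .$$
With probability tending to one, $\|\hat g\|_\infty\le N^{-\beta}$. Otherwise reset $\hat g$ to zero. When there is no reset, the term $B$ in (S6) equals $N^{-\beta}\nu^{-3-\gamma}\|\phi\|_2^2\,H$, where
$$H=\sum_j(a_j-\xi_j)(z_j+\zeta_j),\qquad a_j=\frac{\nu^3\langle\phi_j,\,1/m_*-1/\check m\rangle}{\|\phi\|_2^2}.$$

*Step 3: $|H|\ge\nu^{1-3\gamma}$ with probability tending to one.* First suppose $|a|_2>\nu^{1-2\gamma}$. Given everything except $\zeta$, the variable $H$ is Gaussian with standard deviation $|a-\xi|_2\ge\nu^{1-2\gamma}/2$ for large $N$. The conditional probability of $|H|<\nu^{1-3\gamma}$ is thus $O(\nu^{-\gamma})$.

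Now suppose $|a|_2\le\nu^{1-2\gamma}$. Then $\sum_j(a_j-\xi_j)\zeta_j=o_P(\nu)$. The sum $\sum_j\xi_j\sum_{i\in S}\ell_{ij}$ is centered with variance $O(N\nu^{-4})=O(\nu)$, so
$$-\sum_j\xi_jz_j=\nu+O_P(\sqrt\nu).$$
It remains to show that $\sum_ja_jz_j=o_P(\nu)$.

Let $n_j$ and $s_j$ count the points of $J$ and $S$ in cell $j$. Let $\mathcal F$ be generated by the unordered calibration sample and the $s_j$. The likelihood factorizes over cells. Given $\mathcal F$, the points of $S$ form independent uniform subsets of the cells, independent of $\xi$. Hence $a$ is $\mathcal F$-measurable and the $z_j$ are conditionally independent.

The logarithmic derivative of the posterior density of $\xi_j$ is $b(\xi_j)+\sum_{i\in J}\ell_{ij}$, and it has posterior mean zero. Consequently
$$\mathbb E[z_j\mid\mathcal F]=\Big(1-\frac{s_j}{\alpha n_j}\Big)\mathbb E[b(\xi_j)\mid\mathcal F].$$
By Bernstein's inequality, the first factor is $O_P(N^{-2/5}\log N)$ uniformly in $j$. The vector of second factors has Euclidean norm $O_P(\sqrt\nu)$. So the vector of conditional means has norm $o_P(1)$. The moment bounds also give $\max_j\mathbb E[z_j^2\mid\mathcal F]=O_P(\nu^\gamma)$. By the conditional Chebyshev inequality,
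$$\sum_ja_jz_j=O_P(|a|_2\,\nu^{\gamma/2})=o_P(\nu).$$
In this case, therefore, $H=\nu+o_P(\nu)$.

*Step 4: conclusion.* With probability tending to one,
$$|B|\ge cN^{-\beta}\nu^{-2-4\gamma}\ge cN^{-\beta-2/5-4\gamma/5}.$$
By the choice of $\gamma$, this is of larger order than $N^{-1/2}$. By Fubini's theorem, we can fix values of $(\xi,\zeta)$ for each $N$ so that the probability still tends to one. They define $P_N$ and the learner. Since $Y$ is bounded, both $\bar\theta-\theta_0$ and the remainder in (S6) are $O_P(N^{-1/2})$ uniformly over these laws. ∎
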